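# Between Naïve Bayes and Logistic Regression: The Exact Minimax Risk in Dense Classification Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrids of naïve Bayes and logistic regression are designed to trade bias for variance. Classical efficiency theory suggests that the trade stops paying once the sample size $n$ is large relative to the number of predictors $p$, unless the generative model is correct. We show that this is false for dense coefficients, and we determine the largest possible gain. For binary predictors with an unknown weak conditional dependence of strength $\varepsilon$, the minimax risk is asymptotically $p/(nI_d)$ when $p^d\ll n\varepsilon^2\ll p^{d+1}$. Here $I_d$ is the error of the best degree-$d$ polynomial predictor in a one-dimensional Gaussian problem. Naïve Bayes attains the first step of this staircase, and a cumulant-corrected naïve Bayes estimator attains every later step. Logistic regression corresponds to $d=\infty$. For fixed $\varepsilon$, it is minimax if and only if $n$ grows faster than every power of $p$. At every polynomial sample size, its efficiency is exponentially small in the squared signal strength.

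**Keywords:** Classification, Logistic Regression, Naïve Bayes, Minimax Risk, Bias-Variance Tradeoff

## 1. Introduction

Logistic regression (LR) and naïve Bayes (NB) estimate the coefficients of the same linear log-odds. LR leaves the distribution of the predictors unspecified, and for fixed $p$ it is semiparametrically efficient (Prentice and Pyke, 1979; Breslow et al., 2000). NB lowers the variance by assuming conditional independence, and it is generally biased when that assumption fails. Ng and Jordan (2002) accordingly describe two regimes, with NB preferred in small samples and LR in large ones.

Tan, Sherwood and Shenoy (n.d.) consider problems in which most predictors are informative and $p$ is small relative to $n$. They propose naïve Bayes regularized logistic regression (NBRLR), which shrinks LR toward NB, and they prove the rate $\sqrt{p/n}$ when $p=o(n^{1/4})$. This is also the rate of LR, so the question behind their proposal remains open. When $n\gg p$ and the NB assumption is false, can any estimator improve on LR, and by how much?

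In this paper, we answer this question with exact constants for dense coefficients and weakly dependent predictors. Let $\delta$ be the signal strength, let $Y\in\{0,1\}$ be distributed as the class label, and let $Z$ be an independent standard normal variable. Define

$$
I_d(\delta)=\min_{\deg q\le d}E\{Y-q(\delta Y+Z)\}^2,\qquad I_\infty(\delta)=E\operatorname{Var}(Y\mid \delta Y+Z),
\tag{1}
$$

where $q$ ranges over polynomials. With $\varepsilon$ measuring the departure from conditional independence, we prove that

$$
\text{minimax risk}\sim\frac{p}{nI_d(\delta)}\quad\text{when}\quad p^d\ll n\varepsilon^2\ll p^{d+1},
\qquad
\text{risk of LR}\sim\frac{p}{nI_\infty(\delta)}.
$$

There are therefore infinitely many regimes, and LR is optimal only in their limit. No parametric model of the dependence is assumed. For each $p$ and $\varepsilon>0$, our class contains an open set of predictor distributions, so the fixed-$p$ theory declares LR efficient on it.

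Related work falls into two groups. The first compares generative and discriminative estimators. Efron (1975) computes the efficiency of LR relative to linear discriminant analysis for exactly Gaussian classes, and his slope efficiency is our ratio $I_\infty/I_1$. Liang and Jordan (2008) give a general fixed-dimensional comparison, in which the advantage of generative estimation relies on correct specification. Zheng et al. (2023) extend the sample complexity bounds of Ng and Jordan to several classes.

The second group lets $p$ grow. Chardon et al. (2024) and Chen and Mazumdar (2026) study sharp rates for logistic models under Gaussian and related designs. Closest to our work, Mai and Liao (2019) show that for $n\asymp p$ the square loss is the best of a class of convex losses, both for Gaussian mixtures and for certain non-sparse non-Gaussian mixtures. Mai and Liao (2024) show how this can fail with non-Gaussian informative factors. Our lower bound applies to all estimators, and our bounds match at polynomial sample sizes where the bias of a Gaussian approximation can exceed the sampling error.

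Several of our tools are borrowed. Condition 2 below is a relative of complete analyticity (Dobrushin and Shlosman, 1987). Truncating a Taylor series in a zero-free region is the method of Barvinok (2016), and Chen et al. (2021) derive covariance bounds from zero-freeness. A staircase indexed by powers of $p$ also occurs, for a different reason, in kernel regression (Ghorbani et al., 2021).

Section 2 relates LR to NB and defines the estimator. Section 3 proves the upper bound, the lower bound and the risk formula for LR. Section 4 compares the methods, and Section 5 concludes.

## 2. Corrected Naïve Bayes Estimation

### 2.1. Logistic Regression

We observe $n$ independent copies of $(y,x)\in\{0,1\}\times\{0,1\}^p$. The class probabilities $\pi_0,\pi_1>0$ are fixed, and

$$
P(y=1\mid x)=\sigma(\alpha+\beta^Tx),\qquad \sigma(u)=1/(1+e^{-u}).
$$

Write $P_y$ and $E_y$ for probability and expectation within class $y$. With $\Lambda(\theta)=\log E_0e^{\theta^Tx}$, the model is equivalent to

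$$
P_1(x)=\exp\{\beta^Tx-\Lambda(\beta)\}P_0(x),
$$

where $P_0$ is unknown. Put

$$
\Sigma=\operatorname{Cov}_0(x),\qquad D=\operatorname{diag}(\Sigma),\qquad \delta^2=\beta^T\Sigma\beta .
$$

The risk of an estimator $\hat b$ of $\beta$ is

$$
R(\hat b)=E(\hat b-\beta)^T\Sigma(\hat b-\beta).
$$

The LR estimator $\hat\beta_{LR}$ is the slope that maximizes the conditional likelihood. For the specific estimators studied here, an estimate that is undefined or has norm above $n$ is replaced by zero.

Unmarked norms are Euclidean or operator norms, $\|\cdot\|_*$ is the nuclear norm, and $\mathbf I$ is the identity matrix.

### 2.2. Logistic Regression versus Naïve Bayes

Let $m(\theta)=\nabla\Lambda(\theta)$ and $h_j(\theta)=\operatorname{logit}m_j(\theta)$. Class $y$ has mean $m(y\beta)$, so the population NB slope is

$$
\eta=h(\beta)-h(0).
$$

Under conditional independence, $h(\theta)=h(0)+\theta$ and hence $\eta=\beta$. In general, $h$ is nonlinear, with derivative $A=D^{-1}\Sigma$ at zero.

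The derivatives of $h$ at $0$ and at $\beta$ can be estimated directly. For $b\in\mathbb R^p$,

$$
h_j(y\beta+zb)=\log E_y\big[x_je^{zb^Tx}\big]-\log E_y\big[(1-x_j)e^{zb^Tx}\big].
\tag{2}
$$

Let $H_{y,k}(b)=\nabla^kh(y\beta)[b,\ldots,b]$. For $k\ge1$, its $j$th coordinate is the $k$th cumulant of the score $b^Tx$ in the cell $\{\text{class }y,\ x_j=1\}$, minus the same cumulant in the cell $\{\text{class }y,\ x_j=0\}$. For $k=0$, it is the log ratio of the two cell probabilities.

Let $\hat H_{y,k}(b)$ be the same quantity under the empirical distribution. The NB estimator is then $\hat\eta=\hat H_{1,0}-\hat H_{0,0}$.

### 2.3. Cumulant-Corrected Naïve Bayes

Fix $d\ge0$. Let $q$ attain the minimum in Eq. (1), and put $\psi_y(z)=y-q(\delta y+z)$. With $\mathrm{He}_k$ denoting the monic Hermite polynomials, define the weights

$$
c_{y,k}=\frac{\pi_y\,E[\psi_y(Z)\mathrm{He}_k(Z)]}{I_d\,k!\,\delta^k},\qquad y\in\{0,1\},\quad 0\le k\le d.
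\tag{3}
$$

They are continuous in $(\pi_1,\delta)\in(0,1)\times(0,\infty)$.

**Lemma 1.** *The weights satisfy*

$$
c_{1,0}=1,\qquad \sum_{y,k}c_{y,k}f^{(k)}(y)=0\quad\text{for every polynomial } f \text{ of degree at most } d,
\tag{4}
$$

*and*

$$
\sum_kc_{y,k}\delta^k\mathrm{He}_k(z)=\pi_y\psi_y(z)/I_d .
\tag{5}
$$

*Proof.* Eq. (5) is the Hermite expansion of $\psi_y$. Any polynomial $f$ of degree at most $d$ can be written as $f(s)=Eg(\delta s+Z)$ with $\deg g\le d$. Gaussian integration by parts gives $f^{(k)}(y)=\delta^kE[g(\delta y+Z)\mathrm{He}_k(Z)]$. With $T=\delta Y+Z$, the sum in Eq. (4) therefore equals $E[\{Y-q(T)\}g(T)]/I_d$. This vanishes by the normal equations for $q$. The same equations give $c_{1,0}=E[Y\{Y-q(T)\}]/I_d=1$. □

Taking $f(s)=1$ in Eq. (4) gives $c_{0,0}=-1$. For $d\ge1$, taking $f(s)=s$ gives $c_{0,1}+c_{1,1}=-1$. Define

$$
\hat G(b)=\sum_{y,k}c_{y,k}\hat H_{y,k}(b)=\hat\eta+\sum_{y}\sum_{k=1}^dc_{y,k}\hat H_{y,k}(b),
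$$

and let $G(b)$ be its population version. By Eq. (4), $G(\beta)=0$ whenever $s\mapsto h(s\beta)$ is a polynomial of degree at most $d$.

We set $\hat\beta^{(0)}=\hat\eta$. For $d\ge1$, we solve $\hat G(b)=0$ approximately. Suppose that $p^{1+a}\le n\le p^{1/a}$ for a fixed $a\in(0,1/2]$, and let $L=\lceil a^{-2}\rceil$.

1. Form $L$ batches of size $\lfloor n/\log p\rfloor$. The remaining observations form batch $L+1$.
2. From batch 1, compute the class frequency $\hat\pi_1$, the class-0 sample covariance $\hat\Sigma$, and its diagonal $\hat D$.
3. Start from $b^0=0$. For $l=1,\ldots,L+1$, compute $\hat G$ on batch $l$ and set
$$
b^l=b^{l-1}+\hat\Sigma^{-1}\hat D\,\hat G(b^{l-1}).
$$
For $l\le L$, use the weights (3) at $(\pi_1,\delta)=(1/2,1)$. For $l=L+1$, use them at $(\hat\pi_1,\hat\delta)$, where $\hat\delta^2=(b^L)^T\hat\Sigma b^L$.
4. Return $\hat\beta^{(d)}=b^{L+1}$.

The algorithm needs one covariance matrix, one inversion and $O(np)$ further operations. It never fits the interactions among the predictors beyond that covariance.

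## 3. Asymptotic Results

### 3.1. Conditions

Fix constants $0<\delta_-<\delta_+$, $B\ge2\delta_+$, $\kappa\in(0,1/4)$ and $\rho\in(0,1]$. The number $\varepsilon\in[0,1]$ may depend on $p$.

**Condition 1.** *We have $\|\beta\|_\infty\le B/\sqrt p$, $\ \delta_-\le\delta\le\delta_+$, and $\Sigma\succeq\kappa\mathbf I$.*

**Condition 2.** *Each $h_j$ extends holomorphically to $U=\{\theta\in\mathbb C^p:\|\theta\|_\infty<\rho\}$, and on $U$*
$$
|h_j(\theta)-h_j(0)-\theta_j|\le\varepsilon .
$$

Let $\mathcal P(\varepsilon)$ be the class of logistic models satisfying both conditions. All limits are taken as $p\to\infty$. Constants and error terms are uniform over this class, but may depend on $d$, $a$, $\pi_1$ and the fixed constants. We repeatedly use the fact that $|\sigma(w)|\le2$ when $|\operatorname{Im}w|\le2$.

Condition 1 says that the signal is spread over many predictors. Condition 2 says that tilting all the other predictors moves the log-odds of $x_j$ by at most $\varepsilon$. The case $\varepsilon=0$ is the NB model. The next lemma provides dependent examples. Write $\chi_S(x)=\prod_{j\in S}(2x_j-1)$.

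**Lemma 2.** *(a) Suppose that*
$$
P_0(x)\propto\exp\Big\{u^Tx+\sum_{|S|\le k}w_S\chi_S(x)\Big\},\qquad \max_j\sum_{S\ni j}|w_S|\le\tau\le4^{-k-2}.
$$
*Then Condition 2 holds with $\rho=1$ and $\varepsilon=4^{k+2}\tau$, and $|h_j(0)-u_j|\le\varepsilon$.*

*(b) Suppose that $E_0e^{\theta^Tx}\ne0$ for all complex $\theta$ with $\|\theta\|_\infty<\rho'$, and that $\Sigma_{jj}\ge\kappa$ for all $j$. Then Condition 2 holds with $\varepsilon=1$ and a radius $\rho$ depending only on $\rho'$ and $\kappa$.*

*Proof.* (a) Add $\theta^Tx$ to the exponent, with $\|\theta\|_\infty<1$. Fix the values of some predictors, and let $W$ be the sum of the resulting complex weights over the free predictors. We claim that $W\ne0$ and that, for each free $j$,

$$
\frac{W(x_j=1)}{W(x_j=0)}=\exp(u_j+\theta_j+g),
$$

where $g$ is holomorphic and $|g|\le2\cdot4^{k+1}\tau\le1/2$.

We use induction on the number of free predictors. With none, the claim is immediate. Otherwise, let $\langle\cdot\rangle$ be the complex weighted average after also fixing $x_j=0$. By induction, every one-site conditional probability under this average has modulus at most 2. The chain rule then gives $|\langle\chi_S\rangle|\le4^{|S|}$.

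The ratio above equals $e^{u_j+\theta_j}\langle e^F\rangle$, where $F=2\sum_{S\ni j}w_S\chi_{S\setminus\{j\}}$. Expanding the exponential,

$$
|\langle e^F\rangle-1|\le\exp(2\cdot4^k\tau)-1\le4^{k+1}\tau .
$$

Thus $g=\log\langle e^F\rangle$ satisfies the required bound. Since $|\operatorname{Im}(\theta_j+g)|<2$, the ratio is not $-1$, so $W\ne0$. This proves the claim. With no predictor fixed, it gives $h_j(\theta)=u_j+\theta_j+g(\theta)$.

(b) Let $g(\theta)$ be $m_j(\theta)$ with $\theta_j$ replaced by zero. The hypothesis implies that $1+g(\theta)(e^{\theta_j}-1)\ne0$ for all $|\theta_j|<\rho'$. The values of $e^{\theta_j}-1$ cover a disc about zero, so $|g|\le C$. Schwarz's lemma gives $|g(\theta)-g(0)|\le C\|\theta\|_\infty$. Finally, $h_j(\theta)=\theta_j+\operatorname{logit}g(\theta)$ and $g(0)\in[\kappa,1-\kappa]$, so a small enough $\rho$ suffices. □

Part (a) covers weakly coupled Markov random fields on arbitrary graphs. Part (b) covers independent blocks of bounded size with arbitrary dependence inside each block. By the theorem of Lee and Yang (1952), it also covers ferromagnetic Ising models at any temperature whose external fields are bounded below by a positive constant, subject to the variance bound.

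Write $\bar x=x-m(y\beta)$ for the predictor vector centered within its class.

**Lemma 3.** *Under Conditions 1 and 2, the following hold for large $p$.*

*(a) For real $\theta$ with $\|\theta\|_\infty\le\rho/2$, each $m_j(\theta)$ is bounded away from 0 and 1. For $F\in\{m,h\}$, $r\in\{2,\infty\}$ and $k\ge1$,*
$$
\|\nabla^kF(\theta)[w_1,\ldots,w_k]\|_r\le C_k\|w_1\|_r\prod_{l\ge2}\|w_l\|_\infty .
$$

*(b) $\|\Sigma\|\le C$, $\ \|\operatorname{Cov}_1(x)-\Sigma\|\le C\|\beta\|_\infty$, $\ \|m(\beta)-m(0)\|_r\le C\|\beta\|_r$, and $\|\Sigma-D\|\le C\varepsilon$.*

*(c) $E_ye^{w^T\bar x}\le e^{C\|w\|^2}$ for every real $w$. For $k\ge3$, the $k$th cumulant of $w^Tx$ within either class has modulus at most $C_k\|w\|^2\|w\|_\infty^{k-2}$.*

*(d) $\operatorname{Var}_y(\bar x^TM\bar x)\le C\|M\|^2p\log p$ for every symmetric matrix $M$.*

*Proof.* (a) Since $\Sigma_{jj}\ge\kappa$, the numbers $h_j(0)$ are bounded. On $U$, we therefore have $|h_j|\le C$ and $|\operatorname{Im}h_j|\le2$, so $|m_j|=|\sigma(h_j)|\le2$. Cauchy's estimates give the case $r=\infty$.

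For $F=m$, the linear map in $w_1$ is symmetric, because $m=\nabla\Lambda$. Its operator norm is at most its $\ell_\infty\to\ell_\infty$ norm, which gives the case $r=2$. For $F=h$, the chain rule yields finitely many coordinatewise products of derivatives of $m$, with bounded coefficients. Bound the factor containing $w_1$ in $\ell_2$ and the other factors in $\ell_\infty$.

(b) The first three bounds follow from (a). Cauchy's estimate and Condition 2 alone give $\|(D^{-1}\Sigma-\mathbf I)w\|_\infty\le\varepsilon\|w\|_\infty/\rho$. The last bound follows because $\Sigma-D$ is symmetric.

(c) The cumulant bound follows from (a). If $\|w\|_\infty\le\rho/4$, the exponential bound follows from Taylor's theorem and $\|\nabla^2\Lambda\|\le C$. For general $w$, the coordinates with $|w_j|>\rho/4$ contribute at most $4\|w\|^2/\rho$ to $w^T\bar x$.

(d) It suffices to treat $M\succeq0$. For independent $g,g'\sim N(0,M)$, the variance equals

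$$
2\operatorname{tr}\{(M\operatorname{Cov}_y(x))^2\}+E\,\nabla^4\Lambda(y\beta)[g,g,g',g'].
$$

The first term is at most $C\|M\|^2p$. By (a), the second is at most $CE\|g\|^2\,E\|g'\|_\infty^2\le C\|M\|^2p\log p$. □

We also use the following bound (Vershynin, 2012, Theorem 5.39 and Remark 5.40). If $z_1,\ldots,z_N\in\mathbb R^{p+1}$ are i.i.d. with bounded sub-Gaussian norm, then with probability at least $1-2e^{-u}$,

$$
\Big\|\frac1N\sum_iz_iz_i^T-Ez_1z_1^T\Big\|\le C\max\Big\{\sqrt{\frac{p+u}N},\ \frac{p+u}N\Big\}.
\tag{6}
$$

### 3.2. Bias and Variance Analysis

In this subsection, $p^{1+a}\le n\le p^{1/a}$. An event is *overwhelming* if its complement has probability $O(p^{-K})$ for every $K$. We write $X\prec u$, or $X=O_\prec(u)$, if the event $|X|\le p^\nu u$ is overwhelming for every $\nu>0$.

**Lemma 4.** *We have $\|\eta-\beta\|\le C\varepsilon$. If $d\ge1$, the weights are bounded and satisfy Eq. (4), and $\|b\|_\infty\le1$, then*
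$$
\|G(b)+A(b-\beta)\|\le C\varepsilon p^{-d/2}+C(\|b\|_\infty+p^{-1/2})\|b-\beta\| .
$$

*Proof.* The function $f_j(s)=h_j(s\beta)-h_j(0)-s\beta_j$ is holomorphic and bounded by $\varepsilon$ on $|s|<\rho\sqrt p/B$. Its $l$th Taylor coefficient therefore has modulus at most $\varepsilon\{B/(\rho\sqrt p)\}^l$. Since $f_j(0)=0$, we get $|\eta_j-\beta_j|=|f_j(1)|\le C\varepsilon p^{-1/2}$, which proves the first claim.

For $d\ge1$, Eq. (4) annihilates the degree-$d$ Taylor polynomial of $h_j(s\beta)$. The remainder and its first $d$ derivatives are $O(\varepsilon p^{-(d+1)/2})$ at $s=0$ and $s=1$. Hence $\|G(\beta)\|\le C\varepsilon p^{-d/2}$.

Now consider $G(b)-G(\beta)$. The terms with $k=0$ cancel. By Lemma 3(a) and $c_{0,1}+c_{1,1}=-1$, the terms with $k=1$ give $-A(b-\beta)+O(p^{-1/2}\|b-\beta\|)$. In the terms with $k\ge2$, replace $b$ by $\beta$ one argument at a time. Lemma 3(a) bounds each difference by $C(\|b\|_\infty+\|\beta\|_\infty)\|b-\beta\|$. □

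**Lemma 5.** *Fix bounded weights and a vector $b$ with $\|b\|\le2B$ and $\|b\|_\infty\le1$. On a batch of size $N\ge\lfloor n/\log p\rfloor$,*
$$
\hat G(b)-G(b)=\bar\xi+O_\prec(\sqrt p/n),\qquad \|\bar\xi\|\prec\sqrt{p/n},
$$
*where $\bar\xi$ is the average of $N$ independent copies of a centered vector $\xi$.*

*Suppose also that $\|b-\beta\|=o(1)$, and that the weights differ by $o(1)$ from Eq. (3) at the true $(\pi_1,\delta)$. Then $\Sigma^{-1/2}D\xi=\zeta+\zeta'$, where*
$$
E\|\zeta\|^2=(1+o(1))\frac p{I_d},\qquad \|E\zeta\zeta^T\|\le C,\qquad E\|\zeta'\|^2=o(p).
\tag{7}
$$

*Proof.* Put $t=b^T\bar x$. Replacing $b^Tx$ by $t$ changes neither Eq. (2) nor its empirical version. For a cell $\mathcal C=\{\text{class }y,\ x_j=e\}$, consider

$$
\partial_z^k\log E[1_{\mathcal C}\,e^{zt}]\,\big|_{z=0}.
$$

This is a smooth function of the moments $E[1_{\mathcal C}t^l]$, $l\le d$. By Lemma 3, these moments are bounded and $P(\mathcal C)\ge c$. All moments of $t$ are bounded, so Rosenthal's and Markov's inequalities show that the empirical moments have errors $O_\prec(n^{-1/2})$.

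By Taylor's theorem, the plug-in error equals $O_\prec(n^{-1})$ plus the sample average of

$$
\frac{1_{\mathcal C}\,\phi_{\mathcal C,k}(t)}{P(\mathcal C)}-1_{\{k=0\}},
\qquad
\phi_{\mathcal C,k}(t)=\partial_z^k\,\frac{e^{zt}}{E[e^{zt}\mid\mathcal C]}\,\Big|_{z=0}.
$$

These variables are centered and have bounded moments of every order. Their weighted differences define $\xi_j$. A union bound over $j$ proves the first assertion.

For the second assertion, note that $\|b\|_\infty=o(1)$. By Lemma 3, the cumulants of $t$ within a class differ by $o(1)$ from those of $N(0,\delta^2)$. Conditioning on $x_j=1$ adds $\partial_z^k\log m_j(y\beta+zb)|_{z=0}=O(\|b\|_\infty)$ to the $k$th cumulant. The same holds for $x_j=0$, with $1-m_j$ in place of $m_j$. Hence the coefficients of $\phi_{\mathcal C,k}(t)$ differ by $o(1)$ from those of $\delta^k\mathrm{He}_k(t/\delta)$, uniformly over cells.

For an observation in class $y$, write $m_j=m_j(y\beta)$. Then Eq. (5) gives

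$$
\begin{aligned}
\xi_j&=\frac{\psi_y(t/\delta)}{I_d}\Big(\frac{x_j}{m_j}-\frac{1-x_j}{1-m_j}\Big)+o(1)(1+|t|^d)\\
&=\frac{\psi_y(t/\delta)}{I_d}\,\frac{\bar x_j}{D_{jj}}+o(1)(1+|t|^d).
\end{aligned}
$$

Take $\zeta=I_d^{-1}\psi_y(t/\delta)\Sigma^{-1/2}\bar x$. Then $E\|\zeta'\|^2=o(p)$, and $\|E\zeta\zeta^T\|\le C$ by Lemma 3(c) and the Cauchy–Schwarz inequality. By Lemma 3(b,d), $\bar x^T\Sigma^{-1}\bar x/p\to1$ in $L^2$. Therefore

$$
\frac{E\|\zeta\|^2}{p}=\frac1{I_d^2}\sum_y\pi_yE\psi_y(Z)^2+o(1)=\frac1{I_d}+o(1).\qquad\square
$$

**Theorem 1.** *Fix $d\ge0$. Assume that $p^{1+a}\le n\le p^{1/a}$ and $n\varepsilon^2=o(p^{d+1})$. Then, uniformly over $\mathcal P(\varepsilon)$,*
$$
R(\hat\beta^{(d)})=(1+o(1))\frac{p}{nI_d(\delta)} .
$$

*Proof.* The assumption on $\varepsilon$ says that $\varepsilon p^{-d/2}=o(\sqrt{p/n})$.

First let $d\ge1$, and put $\gamma=a/2$, so that $\sqrt{p/n}\le p^{-\gamma}$. Applying Eq. (6) to the vectors $(1,\bar x)$ in class 0 gives $\|\hat\Sigma-\Sigma\|\prec p^{-\gamma}$. Consequently $\|\hat\Sigma^{-1}\hat D-A^{-1}\|\prec p^{-\gamma}$.

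Let $\Delta_l=\|b^l-\beta\|$, so that $\Delta_0\le B$. Suppose that $\|b^{l-1}\|_\infty\prec p^{-\gamma}$ and that $\|b^{l-1}\|\le2B$ overwhelmingly. Both statements hold for $l=1$. Conditioning on the earlier batches and applying Lemmas 4 and 5 gives

$$
\|b^l-\beta-A^{-1}\bar\xi_l\|\le C\varepsilon p^{-d/2}+O_\prec\Big(p^{-\gamma}\big(\Delta_{l-1}+\sqrt{p/n}\big)\Big).
\tag{8}
$$

It follows inductively that $\Delta_l\prec p^{-l\gamma}+\sqrt{p/n}$. This bound also gives the two hypotheses for the next step, since $\|b^l\|_\infty\le B/\sqrt p+\Delta_l$. Because $p^{-L\gamma}\le n^{-1/2}$, we obtain $\Delta_L\prec\sqrt{p/n}$.

On an overwhelming event determined by the first $L$ batches, the quantities $\Delta_L$, $\hat\pi_1-\pi_1$ and $\hat\delta-\delta$ are therefore $o(1)$. On that event, Eq. (7) applies conditionally to the last batch. Off that event, set $\bar\xi_{L+1}=0$. Eq. (8) with $l=L+1$ now yields

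$$
\Sigma^{1/2}(\hat\beta^{(d)}-\beta)=\Sigma^{-1/2}D\,\bar\xi_{L+1}+r,\qquad E\|r\|^2=o(p/n).
\tag{9}
$$

The exceptional events do not affect this expectation, because all terms are bounded by a power of $p$. The last batch has size $(1-o(1))n$, so Eq. (7) proves the result.

For $d=0$, the statistic $\hat G=\hat\eta$ does not depend on $b$. Apply Lemma 5 to the whole sample with $b=\beta$. We have $\|\eta-\beta\|=o(\sqrt{p/n})$ by Lemma 4, and $\|\Sigma^{1/2}-\Sigma^{-1/2}D\|=O(\varepsilon)=o(1)$ by Lemma 3(b). Thus Eq. (9) holds again. □

For $\varepsilon=1$, the choice $d=\lfloor\log n/\log p\rfloor$ satisfies Theorem 1 whenever $\log n/\log p$ tends to a non-integer. The degree can then be selected from $n$ and $p$ alone.

### 3.3. A Matching Lower Bound

The next result shows that the variance paid for each correction is unavoidable. Once $n\varepsilon^2\gg p^d$, an admissible interaction of order $d+1$ can conceal part of a change in $\beta$.

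**Theorem 2.** *Fix $d\ge0$ and $\delta_*\in(\delta_-,\delta_+)$. Assume that $n/p\to\infty$ and, if $d\ge1$, that $n\varepsilon^2/p^d\to\infty$. There are subclasses $\mathcal Q\subset\mathcal P(\varepsilon)$, on which $\delta\to\delta_*$ uniformly, such that*
$$
\inf_{\hat b}\ \sup_{\mathcal Q}R(\hat b)\ge(1-o(1))\frac p{nI_d(\delta_*)} .
$$
*The infimum is over all estimators.*

*Proof.* Let $q$ attain $I_d(\delta_*)$. Put $s=2x-\mathbf 1$ and $t=p^{-1/2}\sum_js_j$. Choose $M\to\infty$ so slowly that $M\sqrt{p/n}\to0$ and, if $d\ge1$, $Mp^{d/2}/\sqrt n=o(\varepsilon)$. Let $\mathcal Q$ consist of the models

$$
P_v(x\mid y)\propto\exp\big[y\delta_*t+\{y-q(t)\}\,v^Ts\big],\qquad \|v\|_\infty\le M/\sqrt n .
\tag{10}
$$

Each is a logistic model with $\beta=2(\delta_*p^{-1/2}\mathbf 1+v)$, and $\|v\|=o(1)$ uniformly.

*Membership.* Expand $q(t)v^Ts$ into monomials in $s$. At most $(k+1)p^k$ of the monomials arising from $t^kv^Ts$ contain a given predictor. Each has a coefficient of size $O(p^{-k/2}M/\sqrt n)$. For $d\ge1$, Lemma 2(a) therefore applies with

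$$
\tau=O(Mp^{d/2}/\sqrt n)=o(\varepsilon).
$$

For $d=0$, the predictors are conditionally independent. In both cases Condition 2 holds with a bound that is at most $\varepsilon$ and tends to zero, and $\max_j|h_j(0)|\to0$. The last bound of Lemma 3(b), which uses only Condition 2, gives $\|\Sigma-\mathbf I/4\|\to0$. Hence $\delta\to\delta_*$, and Condition 1 holds for large $p$.

*The law of $t$.* Fix $y$, and let $\mu(\lambda)=E_{\lambda v}[s\mid y]$ for $\lambda\in[0,1]$. For a unit vector $w$,

$$
w^T\mu'(\lambda)=\operatorname{Cov}_{\lambda v}\big(w^Ts,\ \{y-q(t)\}v^Ts\ \big|\ y\big).
$$

Lemma 3(c) and Hölder's inequality give

$$
\|\mu'(\lambda)\|\le C(1+\|\mu(\lambda)\|)^{d+1}\|v\| .
$$

Since $\mu(0)=\tanh(y\delta_*/\sqrt p)\mathbf 1$ has bounded norm and $\|v\|\to0$, we get $\|\mu(1)-\mu(0)\|\to0$. Thus the mean of $t$ in class $y$ tends to $y\delta_*$. By Lemma 3, its variance tends to 1 and its higher cumulants tend to zero. Uniformly in $v$, it follows that

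$$
E_v\{y-q(t)\}^2\to I_d(\delta_*).
$$

*The information bound.* The score for $v_j$ is $\{y-q(t)\}s_j$, centered within each class. Since $s_j^2=1$, the Fisher information for $v_j$ is at most $I_d(\delta_*)+o(1)$.

The van Trees inequality (Gill and Levit, 1995) applies to a smooth one-parameter family with information at most $J_1$ per observation. If the prior has a smooth density that vanishes at the endpoints and has information $J_0$, the Bayes squared error is at least $1/(nJ_1+J_0)$.

Give the $v_j$ independent priors with density proportional to $\cos^2\{\pi\sqrt n\,v_j/(2M)\}$ on $[-M/\sqrt n,M/\sqrt n]$. Then $J_0=O(n/M^2)=o(n)$. Conditioning on the other coordinates, every estimator satisfies

$$
E(\hat v_j-v_j)^2\ge\frac{1}{n\{I_d(\delta_*)+o(1)\}} .
$$

Finally, put $\hat v=\hat b/2-\delta_*p^{-1/2}\mathbf 1$. Then $(\hat b-\beta)^T\Sigma(\hat b-\beta)\ge(1-o(1))\|\hat v-v\|^2$, and summing over $j$ completes the proof. □

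### 3.4. The Risk of Logistic Regression

To complete the comparison, we show that the classical variance formula for LR remains valid throughout our class.

**Theorem 3.** *If $n\ge p^{1+a}$, then uniformly over $\mathcal P(1)$,*
$$
R(\hat\beta_{LR})=(1+o(1))\frac p{nI_\infty(\delta)} .
$$

*Proof.* Put $x'=\Sigma^{-1/2}\{x-m(0)\}$ and $\tilde x=(1,x')$. Write the true log-odds as $\vartheta^T\tilde x$, so that the last $p$ coordinates of $\vartheta$ equal $\Sigma^{1/2}\beta$. Let $\omega=\sigma'(\vartheta^T\tilde x)$ and $J=E[\omega\tilde x\tilde x^T]$. By Lemma 3, $\tilde x$ has bounded sub-Gaussian norm.

*The information matrix.* The log-odds equal $\log(\pi_1/\pi_0)+\beta^Tx-\Lambda(\beta)$. The second derivative of $s\mapsto\Lambda(s\beta)$ is $\delta^2+o(1)$ on $[0,1]$. By Lemma 3(c), the log-odds in class $y$ are therefore asymptotically

$$
N\big(\log(\pi_1/\pi_0)+(y-\tfrac12)\delta^2,\ \delta^2\big).
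$$

This is their law in the Gaussian problem of Eq. (1), so $E\omega=I_\infty+o(1)$.

We have $E_0\tilde x\tilde x^T=\mathbf I$, unit linear forms in $\tilde x$ have bounded fourth moments, and the log-odds have a bounded second moment. Restricting to a sufficiently large bounded range of the log-odds gives $J\succeq c\mathbf I$. Also $J\preceq C\mathbf I$.

For symmetric $M$ with $\|M\|\le1$, Lemma 3(b–d) gives

$$
E|x'^TMx'-\operatorname{tr}M|\le C\sqrt{p\log p}.
$$

Since $\omega$ is bounded, duality of the operator and nuclear norms yields

$$
\|J-I_\infty\mathbf I\|_*=o(p).
\tag{11}
$$

The intercept row and column contribute only $O(1)$ here. Because $J\succeq c\mathbf I$, it follows that $\operatorname{tr}J^{-1}=(1+o(1))p/I_\infty$.

*Linearization.* Let $r=(p/n)^{1/4}$, which is at most $n^{-c}$. Let $\hat J(\cdot)$ be the Hessian of the average negative log-likelihood, and put

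$$
V=\frac1n\sum_i\{y_i-\sigma(\vartheta^T\tilde x_i)\}\tilde x_i .
$$

With probability at least $1-\exp(-n^{c})$, the following hold.

- By Eq. (6), $\|\hat J(\vartheta)-J\|=o(1)$ and $\|\sum_i\tilde x_i\tilde x_i^T\|\le C_1n$.
- Every index set $S$ of size $k=\lceil C_1nr\rceil$ satisfies $\|\sum_{i\in S}\tilde x_i\tilde x_i^T\|\le C(p+k\log n)=o(n)$. This follows from Eq. (6) with $u=2k\log n$ and a union bound.
- We have $\|V\|\le r^{3/2}$. A $1/2$-net bounds the failure probability by $2\cdot5^{p+1}e^{-cnr^3}$, and $nr^3=p/r\ge n^{1/4}$.

If $\|\vartheta'-\vartheta\|\le r$, at most $C_1nr$ observations satisfy $|(\vartheta'-\vartheta)^T\tilde x_i|>\sqrt r$. Since $\sigma'$ is bounded and Lipschitz, the first two statements give

$$
\sup_{\|\vartheta'-\vartheta\|\le r}\|\hat J(\vartheta')-J\|=o(1).
$$

On the boundary of this ball, the average negative log-likelihood exceeds its value at $\vartheta$ by at least $cr^2-r^{5/2}>0$. By convexity, the maximum likelihood estimate lies inside the ball. It therefore satisfies

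$$
\hat\vartheta-\vartheta=J^{-1}V+o(\|V\|).
\tag{12}
$$

Since $EVV^T=J/n$, the risk equals $n^{-1}\operatorname{tr}J^{-1}+o(p/n)$. The exceptional event is negligible by the convention of Section 2.1. □

## 4. Comparison of the Methods

### 4.1. Corrected NB versus LR and NB

Direct calculation gives

$$
I_0=\pi_0\pi_1,\qquad I_1=\frac{\pi_0\pi_1}{1+\pi_0\pi_1\delta^2}.
$$

Polynomials are dense in $L^2$ of a two-component Gaussian mixture, and the logistic function is not a polynomial. Hence $I_d>I_\infty$ for every $d$, and $I_d\downarrow I_\infty$. In particular, the staircase has infinitely many distinct steps.

**Corollary 1.** *(a) Assume that $p^{1+a}\le n\le p^{1/a}$ and $n\varepsilon^2=o(p^{d+1})$. If $d\ge1$, assume also that $n\varepsilon^2/p^d\to\infty$. Then*
$$
\inf_{\hat b}\ \sup_{\mathcal P(\varepsilon)}\ \frac{nI_d(\delta)}p\,R(\hat b)\to1,
$$
*and $\hat\beta^{(d)}$ attains this limit.*

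*(b) Fix $\varepsilon\in(0,1]$, and assume that $n\ge p^{1+a}$. Then*
$$
\inf_{\hat b}\ \sup_{\mathcal P(\varepsilon)}\frac{R(\hat b)}{R(\hat\beta_{LR})}\to1
\quad\text{if and only if}\quad\frac{\log n}{\log p}\to\infty .
$$

*Proof.* Part (a) combines Theorems 1 and 2.

For (b), suppose that $\log n/\log p\to\infty$. Theorems 2 and 3 bound the lower limit from below by $I_\infty(\delta_*)/I_d(\delta_*)$ for every $d$, and hence by 1. The choice $\hat b=\hat\beta_{LR}$ gives the reverse bound.

If $\log n/\log p$ is bounded along a subsequence, decrease $a$ so that $n\le p^{1/a}$ there, and take $d>1/a$. By Theorems 1 and 3, the upper limit along that subsequence is at most

$$
\max_{\delta_-\le\delta\le\delta_+}I_\infty(\delta)/I_d(\delta)<1.\qquad\square
$$

At polynomial sample sizes, the improvement over LR holds at every distribution in the class, and it can be arbitrarily large. The arithmetic-geometric mean inequality gives

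$$
I_\infty\le\tfrac12\sqrt{\pi_0\pi_1}\,e^{-\delta^2/8}.
$$

On the other hand, $\pi_0Eq(Z)^2\le I_d$, so the coefficients of $q$ are $O(\sqrt{I_d})$. Since $Eq(\delta+Z)=1-I_d/\pi_1\ge\pi_1$, we obtain $I_d\ge c(1+\delta)^{-2d}$. The efficiency of LR therefore satisfies

$$
I_\infty/I_d\le C(1+\delta)^{2d}e^{-\delta^2/8},
$$

where $C$ depends only on $d$ and $\pi_1$.

For balanced classes, symmetry gives $I_2=I_1$ and $I_4=I_3$. With $u=\delta^2/4$, solving the normal equations gives

$$
I_3=\frac{9u+3}{4(2u^3+9u^2+12u+3)} .
$$

Table 1 lists the resulting efficiencies. Its middle column consists of the values of Efron (1975), which thus hold without normality.

**Table 1:** Asymptotic efficiency $I_\infty/I_d$ of LR for balanced classes.

| $\delta$ | $n\varepsilon^2\ll p$ | $p\ll n\varepsilon^2\ll p^3$ | $p^3\ll n\varepsilon^2\ll p^5$ |
|---|---|---|---|
| 2 | 0.45 | 0.90 | 0.97 |
| 3 | 0.20 | 0.64 | 0.83 |
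| 4 | 0.07 | 0.34 | 0.57 |

Theorem 2 applies to lasso, ridge and NBRLR under any tuning rule. When $n\varepsilon^2\ll p$, the NB endpoint of the NBRLR path is already minimax. When $n\varepsilon^2\gg p$, no estimator keeps a risk as small as the NB variance uniformly over the class. Yet a substantial gain over LR survives within the range $p=o(n^{1/4})$ studied by Tan et al. For balanced classes with $\varepsilon=1$, $\delta=4$ and $n=p^{4.5}$, corrected NB has 57% of the asymptotic risk of LR.

### 4.2. Prediction

Let $\mathcal E(b)$ be the excess expected log-loss of the score $b^Tx$ when it is used with its best intercept.

**Corollary 2.** *Under the assumptions of Theorem 1,*
$$
E\,\mathcal E(\hat\beta_{LR})=(1+o(1))\frac p{2n},\qquad
E\,\mathcal E(\hat\beta^{(d)})=(1+o(1))\frac{I_\infty}{I_d}\,\frac p{2n}.
$$

*Proof.* In the coordinates of Theorem 3, the population loss is convex and has bounded second and third derivatives. Its Hessian at the minimum is $J\succeq c\mathbf I$. With $w=\Sigma^{1/2}(b-\beta)$, it follows that

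$$
\mathcal E(b)=\tfrac12w^TJ'w+O(\|w\|^3),
$$

where $J'$ is the Schur complement of the intercept entry of $J$. By Eq. (11), the matrix $J'-I_\infty\mathbf I$ has bounded operator norm and nuclear norm $o(p)$.

By Eqs. (7), (9) and (12), for either estimator $w$ is the sum of two vectors. The first has a second-moment matrix of norm $O(1/n)$, and the second has mean squared norm $o(p/n)$. Therefore $Ew^TJ'w=I_\infty E\|w\|^2+o(p/n)$. Also $E\|w\|^3=o(p/n)$, because $\|w\|=o(1)$ outside the negligible events in those proofs. Theorems 1 and 3 give the result. □

### 4.3. Role of the Conditions

*The coefficients must be dense.* Drop the bound on $\|\beta\|_\infty$ from Condition 1, fix $\varepsilon>0$, and let $n\ge p^{2+a}$. In Eq. (10), take $t=k^{-1/2}\sum_{j\le k}s_j$ with $k=\lceil\log p\rceil$, and take $M=\log p$. For every fixed $d$, Lemma 2(a) applies with $\tau=O(k^{d/2}Mp/\sqrt n)=o(1)$. Since $\|\beta\|_\infty\to0$, the proofs of Lemma 3 and of the rest of Theorem 2 apply as before. The lower bound then holds for every $d$, and hence with the LR constant $1/I_\infty$.

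*The predictors need not be binary.* Suppose that $x\in[0,1]^p$, and replace Condition 2 by the requirement that each $m_j$ be holomorphic and bounded by 2 on $U$. Use $m$ in place of $h$, and use $\mathbf I$ in place of $D$ and $\hat D$. The derivative and moment bounds of Lemma 3 for $m$ are unchanged. For $d\ge1$, the bound on $G$ in Lemma 4 holds with $\varepsilon=1$ and $A=\Sigma$. In Lemma 5, the influence function of the $k$th derivative, for an observation in class $y$, becomes

$$
\frac1{\pi_y}\,\partial_z^k\Big[\{x_j-m_j(y\beta+zb)\}\frac{e^{zt}}{E_ye^{zt}}\Big]_{z=0}
=\frac{\bar x_j\,\delta^k\mathrm{He}_k(t/\delta)}{\pi_y}+o(1)(1+|t|^d).
$$

This gives the same vector $\zeta$. Theorems 1 and 3 therefore hold on the larger class with $\varepsilon=1$. Theorem 2 also holds, because the larger class contains $\mathcal P(1)$.

## 5. Conclusion

This paper determines how much can be gained over LR when the coefficients are dense and the predictors are weakly dependent. The optimal risk moves from the NB constant to the LR constant through infinitely many steps, indexed by the powers of $p$. Each step is attained by adding finitely many score cumulants to NB. For a fixed level of dependence, the classical efficiency of LR takes effect only at super-polynomial sample sizes.

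The results are asymptotic, and we make no claim about finite-sample performance. At a boundary $n\varepsilon^2\asymp p^d$, our bounds place the constant between $1/I_{d-1}$ and $1/I_d$ without identifying it. Strong common factors, such as a fixed equicorrelation among all predictors, fall outside Condition 2. The exact risk in these two cases remains open.

## References

Barvinok, A., 2016. Combinatorics and Complexity of Partition Functions. Springer.

Breslow, N.E., Robins, J.M., Wellner, J.A., 2000. On the semi-parametric efficiency of logistic regression under case-control sampling. Bernoulli 6, 447–455.

Chardon, H., Lerasle, M., Mourtada, J., 2024. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Chen, J., Mazumdar, A., 2026. Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.

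Chen, Z., Liu, K., Vigoda, E., 2021. Spectral independence via stability with applications to Holant-type problems, in: Proc. 62nd IEEE Symposium on Foundations of Computer Science.

Dobrushin, R.L., Shlosman, S.B., 1987. Completely analytical interactions: Constructive description. Journal of Statistical Physics 46, 983–1014.

Efron, B., 1975. The efficiency of logistic regression compared to normal discriminant analysis. Journal of the American Statistical Association 70, 892–898.

Ghorbani, B., Mei, S., Misiakiewicz, T., Montanari, A., 2021. Linearized two-layers neural networks in high dimension. The Annals of Statistics 49, 1029–1054.

Gill, R.D., Levit, B.Y., 1995. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. Bernoulli 1, 59–79.

Lee, T.D., Yang, C.N., 1952. Statistical theory of equations of state and phase transitions. II. Lattice gas and Ising model. Physical Review 87, 410–419.

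Liang, P., Jordan, M.I., 2008. An asymptotic analysis of generative, discriminative, and pseudolikelihood estimators, in: Proc. 25th International Conference on Machine Learning.

Mai, X., Liao, Z., 2019. High dimensional classification via regularized and unregularized empirical risk minimization: Precise error and optimal loss. arXiv:1905.13742.

Mai, X., Liao, Z., 2024. The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. arXiv:2410.05609.

Ng, A.Y., Jordan, M.I., 2002. On discriminative vs. generative classifiers: A comparison of logistic regression and naïve Bayes, in: Advances in Neural Information Processing Systems, pp. 841–848.

Prentice, R.L., Pyke, R., 1979. Logistic disease incidence models and case-control studies. Biometrika 66, 403–411.

Tan, Y., Sherwood, B., Shenoy, P.P., n.d. A naïve Bayes regularized logistic regression model for classification. Manuscript.

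Vershynin, R., 2012. Introduction to the non-asymptotic analysis of random matrices, in: Compressed Sensing: Theory and Applications. Cambridge University Press, pp. 210–268.

Zheng, C., Wu, G., Bao, F., Cao, Y., Li, C., Zhu, J., 2023. Revisiting discriminative vs. generative classifiers: Theory and implications. arXiv:2302.02334.
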